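# Counting Wasserstein Skills: Exponential Discovery, Noise, and a Square-Root Law for Unsupervised Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised reinforcement learning trains skills before the task is known. Every task has an optimal skill at a vertex of the polytope of feasible state distributions. In an MDP with $n$ states, Mutual Information Skill Learning (MISL) reaches its optimum with at most $n$ vertices. The Wasserstein separability objective WSEP was proposed in order to find more, and we ask how many it finds.

We give two answers. For every transport cost, there is a two-action MDP in which WSEP discovers $2^{(1/2-o(1))n}$ vertices. For the unit cost and $n$ a power of two, the count reaches $2^{n-1}$.

Noise can reverse this comparison. Take the unit cost and any MDP whose next state depends only on which of $N\le e^{cn}$ actions is chosen. Mix a small fixed fraction of random transitions into each action. However many skills are trained, WSEP then discovers only $O(\sqrt{n\log N})$ vertices in expectation, and this order is optimal for $N\ge n$. In noisy goal reaching, MISL learns all $n$ goals while WSEP learns $O(\sqrt{n\log n})$ of them.

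## 1 Introduction

Reinforcement learning is expensive when each task is learned from scratch. Unsupervised skill learning tries to reduce this expense by preparing a set of policies without rewards. Its most common objective is the mutual information between skills and states (Eysenbach et al., 2019).

Eysenbach et al. (2022) showed that this objective saturates. Its skills lie at vertices of a polytope, and under a non-degeneracy assumption it finds at most $n$ of them, although there can be exponentially many. Yang et al. (2024) proposed WSEP, the sum of pairwise Wasserstein distances between skills, as a way to discover more vertices. In their worked example, WSEP finds three vertices and MISL finds two. They also observe that WSEP can miss a vertex.

These examples leave the size of the advantage unknown. Does WSEP also saturate at about $n$ vertices? If it can go further, does it still do so when the transition probabilities are not finely tuned?

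In this work, we count the vertices that WSEP discovers. Our main contributions are the following:

1. We show that WSEP can discover exponentially many vertices with two actions, whatever the transport cost. For the unit cost, the construction comes within a factor of two of the number of deterministic policies.
2. We prove an upper bound of order $\sqrt{n\log N}$ for randomly perturbed action-driven MDPs with the unit cost, which is the setting of the example of Yang et al. The bound holds for all skill budgets simultaneously, and we match it with a lower bound.
3. We show that in noisy goal reaching, MISL discovers every vertex while WSEP serves a vanishing fraction of the goals.

Appendix A summarizes the results, Appendix B discusses their scope, and Appendices C–E contain the proofs.

## 2 Preliminaries

We consider a finite MDP without rewards, with states $\mathcal S=\{1,\dots,n\}$, initial distribution $p_0$ and discount $\gamma\in(0,1)$. A skill is identified with the occupancy measure $(1-\gamma)\sum_t\gamma^tP_t^\pi$ of its policy. These measures form a polytope $\mathcal C$, the convex hull of the occupancy measures of the deterministic stationary policies. Its vertex set is $\mathcal V$. The return of a skill $p$ under a reward $r$ is $\langle r,p\rangle$.

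We write $u$ for the uniform distribution on $\mathcal S$ and $e_s$ for the point mass at $s$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 Mutual Information Skill Learning

MISL chooses a distribution over skills that maximizes
$$I(S;Z)=\mathbb E_z\,D_{\rm KL}(p_z\|\bar p),\qquad \bar p=\mathbb E_z\,p_z .$$
Its solutions are supported on $\mathcal V$ and share the same $\bar p$. Some solution uses at most $n$ vertices. A distribution on $\mathcal V$ is a solution if all vertices have the same divergence from its average (Gallager, 1968, §4.5; Eysenbach et al., 2022, §6).

### 2.2 Geometry of WSEP

A *transport cost* is a metric on $\mathcal S$. Its 1-Wasserstein distance has the form $W(p,p')=\|p-p'\|_W$ for a norm on zero-sum vectors. Under the *unit cost*, distinct states are at distance one, and $W(p,p')=\frac12\|p-p'\|_1$.

For skills $p_1,\dots,p_k\in\mathcal C$, with repetitions allowed and empirical distribution $\nu$,
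$$\mathrm{WSEP}=\sum_{a\ne b}W(p_a,p_b)=k^2\mathcal E(\nu),\qquad \mathcal E(\nu)=\iint W\,d\nu\,d\nu .$$
We call a maximizer a *$k$-solution*. The *potential* of $\nu$ is $\phi_\nu(p)=\int W(p,p')\,d\nu(p')$.

The following facts about $\ell_1$ distances are classical.

**Lemma 2.1.** *Consider distributions on a finite subset of $\mathbb R^q$, with distance $W(p,p')=\frac12\|p-p'\|_1$. Let $F_s^\nu$ be the distribution function of coordinate $s$ under $\nu$, and put $\|\nu-\lambda\|^2=\sum_s\int(F_s^\nu-F_s^\lambda)^2$. Then*
$$\mathcal E(\nu)=\mathcal E(\lambda)+2\int\big(\phi_\lambda-\mathcal E(\lambda)\big)\,d\nu-\|\nu-\lambda\|^2. \tag{1}$$
*A distribution $\mu$ maximizes $\mathcal E$ if and only if $\phi_\mu\le\mathcal E(\mu)$ at all the points, and then equality holds on its support. The maximizer is unique if the points have distinct first coordinates.*

## 3 Theoretical results

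Informally, our results are as follows:

1. WSEP can keep exponentially many vertices when their potentials are almost exactly tied.
2. Noise breaks these ties. In a typical case it shifts a potential by about $n^{-1/2}$. A vertex that survives then receives roughly that much weight, so only about $\sqrt n$ vertices survive.
3. The same noise can leave the vertices found by MISL unchanged.

### 3.1 How to count discovered vertices

**Definition 3.1 (Discovery numbers).** Let $D$ be the largest number of distinct vertices in a $k$-solution, over all $k\ge2$. If $\mathcal E$ has a unique maximizer $\mu$ among distributions on $\mathcal V$, let $K=|\operatorname{supp}\mu|$.

The 1-Wasserstein distance is not strictly convex, so a solution may include skills that are not vertices. The next lemma accounts for them.

**Lemma 3.1.**

*(a) Write each skill of a $k$-solution as a convex combination of vertices with positive coefficients. Replacing every skill by any one vertex of its combination gives another $k$-solution.*

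*(b) If $\mu$ is unique, then for all sufficiently large $k$, every $k$-solution contains every vertex of $\operatorname{supp}\mu$.*

Thus $K\le D$. With enough skills, WSEP must discover at least $K$ vertices, and at no budget does it discover more than $D$. Lemmas 2.1 and 3.1 are proved in Appendix C.1.

### 3.2 How many vertices WSEP can discover

**Theorem 3.2.** *Fix $\gamma\in(0,1)$ and a transport cost on $n$ states. Let $q\ge2$ be the order of a Hadamard matrix. Suppose that either*

- *$2q\le n$ and $m=q$, or*
- *the cost is the unit cost, $q\le n$ and $m=q-1$.*

*Then there is a two-action MDP on these states with*
$$K=D=|\mathcal V|=2^m .$$
*With $k=2^m$ skills, its only solution, up to order, has one skill at each vertex.*

The proof is in Appendix C.2. Hadamard matrices exist in all orders $2^j$, and in all orders $p+1$ for primes $p\equiv3\pmod4$. By the prime number theorem for this progression, every cost therefore allows $m=(1/2-o(1))n$. For the unit cost and $n$ a power of two, WSEP discovers $2^{n-1}$ vertices, while no two-action MDP has more than $2^n$.

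**Remark 3.2.1.** The construction is delicate, because the effects of actions in different states differ by exponential factors. It also relies on exact optimization: in any MDP, $k$ skills already attain a $1-1/k$ fraction of $\max\mathcal E$. We next ask what happens without such tuning.

### 3.3 How noise affects vertex discovery

From now on we use the unit cost. An MDP is *action-driven* if action $i\in\{1,\dots,N\}$ draws the next state from a distribution $v_i$, whatever the current state. Then
$$\mathcal C=(1-\gamma)p_0+\gamma\operatorname{conv}\{v_1,\dots,v_N\}.$$
Every polytope in the simplex arises in this way, up to translation and scaling.

**Definition 3.2 (Smoothed MDP).** Let $w_1,\dots,w_N$ be arbitrary distributions on $\mathcal S$, and let $0<\sigma\le1$. The *$\sigma$-smoothed MDP* is the action-driven MDP with
$$v_i=(1-\sigma)w_i+\sigma Q_i,$$
where the $Q_i$ are independent and uniform on the probability simplex.

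**Theorem 3.3 (Square-root law).** *There are absolute constants $c_0,C>0$ with the following property. In every $\sigma$-smoothed MDP with $3\le N\le e^{c_0n}$ actions, $\mu$ is almost surely unique, and*
$$\mathbb EK\le \frac{C\sqrt{n\log N}}{\sigma^2},\qquad \mathbb ED\le C\left(\frac{\sqrt{n\log N}}{\sigma^2}+\frac1{\sigma^3}\right).$$

The proof is in Appendix D. It assumes nothing about the $w_i$, and the maximum over budgets is inside the expectation. The dependence on $n$ and $N$ cannot be improved.

**Theorem 3.4.** *Let $0<\sigma\le1/3$ and $3\le n\le N\le e^{c_0n}$. Some $\sigma$-smoothed MDP with $n$ states and at most $N$ actions has $\mathbb EK\ge c\sqrt{n\log N}$.*

The proof is in Appendix E.1. For fixed $\sigma\le1/3$, the largest expected count with at most $N$ actions is therefore $\Theta(\sqrt{n\log N})$ throughout this range, for both $K$ and $D$.

### 3.4 How the count affects downstream tasks

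*Noisy goal reaching* is the smoothed MDP with $N=n$, $w_i=e_i$ and $p_0=u$. Goal $i$ is the task with reward $\mathbf 1\{s=i\}$. A skill set *serves* this goal if one of its skills falls short of the optimal return by less than $\gamma/6$.

**Theorem 3.5.** *Fix $\gamma\in(0,1)$ and $0<\sigma\le1/3$, and let $n\to\infty$. Noisy goal reaching has $n$ vertices, and the following hold.*

*(a) With probability tending to one, MISL has a unique solution, which gives every vertex probability $(1+o(1))/n$.*

*(b) The largest number of goals served by a WSEP solution, over all budgets $k\ge2$, has expectation $O(\sqrt{n\log n})$.*

The proof is in Appendix E.2. In this environment, MISL supplies an optimal skill for every state reward. WSEP leaves almost all goals with constant regret, and training more skills does not help.

## 4 Related Work

The support bound for mutual information goes back to channel capacity (Gallager, 1968) and was brought to skill learning by Eysenbach et al. (2022). Wasserstein skill objectives were developed by He et al. (2022) and analyzed geometrically by Yang et al. (2024); Zhu et al. (2026) give a survey. We know of no earlier estimate of how the number of WSEP skills grows with the number of states.

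Maximizing average distance is an old problem in potential theory (Björck, 1956; Alexander and Stolarsky, 1974). Identity (1) is the coordinatewise energy-distance identity (Székely and Rizzo, 2013). Cevallos et al. (2016) use this kind of concavity, followed by rounding, to approximate diversity objectives.

Two works are closest on the size of the support. Steinerberger (2022) observes that measures selected by maximizing distance sums on graphs usually have small support, and asks for quantitative bounds. Chen et al. (2013) prove sparsity for quadratic programs over the simplex with independent, identically distributed coefficients. Our coefficients are dependent distances between perturbations of arbitrary points.

Theorem 3.2 uses a theorem of Khan et al. (2019) to handle general costs. Theorem 3.3 is a smoothed analysis in the sense of Spielman and Teng (2004). Removing one variable and testing whether it would re-enter is the cavity method (Mézard et al., 1987), and related gap arguments appear in Beier and Vöcking (2006). Lemma D.3 adapts the chain arguments of Erdős (1945) and Lubell (1966).

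## 5 Conclusion

We counted the vertices discovered by WSEP. With tuned dynamics, the count can be exponential for every transport cost. In smoothed action-driven MDPs with the unit cost, it is at most of order $\sqrt{n\log N}$, which can be far below the count for MISL. Whether a polynomial smoothed bound holds for state-dependent dynamics remains open.

## References

- R. Alexander and K. Stolarsky. Extremal problems of distance geometry related to energy integrals. *Trans. AMS* 193, 1974.
- R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35, 2006.
- G. Björck. Distributions of positive mass, which maximize a certain generalized energy integral. *Ark. Mat.* 3, 1956.
- A. Cevallos, F. Eisenbrand and R. Zenklusen. Max-sum diversity via convex programming. *SoCG*, 2016.
- X. Chen, J. Peng and S. Zhang. Sparse solutions to random standard quadratic optimization problems. *Math. Program.* 141, 2013.
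- P. Erdős. On a lemma of Littlewood and Offord. *Bull. AMS* 51, 1945.
- B. Eysenbach, A. Gupta, J. Ibarz and S. Levine. Diversity is all you need. *ICLR*, 2019.
- B. Eysenbach, R. Salakhutdinov and S. Levine. The information geometry of unsupervised reinforcement learning. *ICLR*, 2022.
- R. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.
- S. He, Y. Jiang, H. Zhang, J. Shao and X. Ji. Wasserstein unsupervised reinforcement learning. *AAAI*, 2022.
- S. Khan, M. Mim and M. Ostrovskii. Isometric copies of $\ell_\infty^n$ and $\ell_1^n$ in transportation cost spaces on finite metric spaces. arXiv:1907.01155, 2019.
- D. Lubell. A short proof of Sperner's lemma. *J. Combin. Theory* 1, 1966.
- M. Mézard, G. Parisi and M. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.
- D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *J. ACM* 51, 2004.
- S. Steinerberger. Sums of distances on graphs and embeddings into Euclidean space. arXiv:2204.13278, 2022.
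- G. Székely and M. Rizzo. Energy statistics. *J. Statist. Plann. Inference* 143, 2013.
- Y. Yang, T. Zhou, Q. He, L. Han, M. Pechenizkiy and M. Fang. Task adaptation from skills: Information geometry, disentanglement, and new objectives for unsupervised reinforcement learning. *ICLR*, 2024. arXiv:2506.10629.
- Y. Zhu, C. Hepburn, M. Thorpe and G. Montana. Optimal transport meets reinforcement learning: A survey. arXiv:2610.01413, 2026.

## A Summary of results

Here $\sigma\le1/3$ is fixed.

| Setting | Vertices found by WSEP | Vertices needed by MISL |
|---|---|---|
| Theorem 3.2, any cost | $2^{(1/2-o(1))n}$ | at most $n$ |
| Theorem 3.2, unit cost, $n=2^j$ | $2^{n-1}$ | at most $n$ |
| Smoothed, best case, $n\le N\le e^{c_0n}$ | $\Theta(\sqrt{n\log N})$ in expectation | at most $n$ |
| Noisy goal reaching | $O(\sqrt{n\log n})$ in expectation | $n$ with high probability |

## B Frequently asked questions

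### B.1 Does the noise simply destroy the vertices?

No. In noisy goal reaching, all $n$ vertices remain, and they are pairwise at distance at least $\gamma/3$. WSEP prefers repeating a few of them to including the others.

### B.2 What does the square-root law leave out?

It is proved for the unit cost and for independently perturbed actions in action-driven MDPs. It does not cover other costs or perturbations of state-dependent dynamics. We do not claim that its dependence on $\sigma$ is optimal.

Noise is necessary within this class. If we take the vertices from Theorem 3.2 as the actions of an unperturbed action-driven MDP, then $K=N$.

## C Proofs for Sections 2.2, 3.1 and 3.2

### C.1 Proofs for Lemmas 2.1 and 3.1

*Proof of Lemma 2.1.* Since $|x-y|=\int(\mathbf 1_{x\le t}-\mathbf 1_{y\le t})^2dt$,
$$\int\phi_\lambda\,d\nu=\frac12\sum_s\int\big(F_s^\nu+F_s^\lambda-2F_s^\nu F_s^\lambda\big).$$
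Hence $2\int\phi_\lambda\,d\nu-\mathcal E(\nu)-\mathcal E(\lambda)=\|\nu-\lambda\|^2$, which is (1).

By (1), the condition $\phi_\mu\le\mathcal E(\mu)$ is sufficient. It is necessary because moving a little mass to a point that violates it increases $\mathcal E$. Equality on the support follows from $\int\phi_\mu\,d\mu=\mathcal E(\mu)$. Finally, (1) forces any two maximizers to have the same coordinate marginals, which gives uniqueness. ∎

*Proof of Lemma 3.1.* Replace the skills $p_a$ by independent random vertices $V_a$, drawn according to the convex combinations. For $a\ne b$, Jensen's inequality gives
$$\mathbb E\,W(V_a,V_b)\ge W(p_a,p_b).$$
The original skills are optimal. So every outcome is optimal, and each of these inequalities is an equality. This proves (a).

Suppose that the combinations of two skills share two distinct vertices $v,v'$. Then $V_a-V_b$ takes both values $\pm(v-v')$. A linear functional of norm one that attains the norm of $p_a-p_b$ cannot attain the norm of both values. Jensen's inequality would then be strict, a contradiction. Hence at most $\binom{|\mathcal V|}{2}$ skills are not vertices.

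Let $\nu_k$ be the empirical distribution after replacement. Comparison with $k$ independent samples from $\mu$ gives $\mathcal E(\nu_k)\ge(1-1/k)\mathcal E(\mu)$. By compactness and uniqueness, $\nu_k\to\mu$ for any choice of solutions. Only a bounded number of skills were changed, so (b) follows. ∎

### C.2 Proof for Theorem 3.2

**Directions.** We first find zero-sum vectors $b_1,\dots,b_m\in\mathbb R^n$ and a matrix $A\in\{\pm1\}^{q\times m}$ with orthogonal columns such that
$$\Big\|\sum_jt_jb_j\Big\|_W=\tfrac12\|At\|_1\qquad\text{for all }t\in\mathbb R^m. \tag{2}$$

In the second case of the theorem, normalize a Hadamard matrix so that its first column is constant. Let $A$ consist of the other columns, and let the $b_j$ be these columns padded with zeros.

In the first case, we use Khan et al. (2019, Theorem 1.5 and Remark 1.6). On any finite metric space with at least $2q$ points, there are zero-sum vectors $f_1,\dots,f_q$ with $\|\sum_rt_rf_r\|_W=\sum_r|t_r|$ for all $t$. Let $A$ be a Hadamard matrix of order $q$, and put $b_j=\frac12\sum_rA_{rj}f_r$.

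**A configuration with constant potential.** Put $M=2^m$. For $x\in\{\pm1\}^m$, define $y(x)\in\mathbb R^q$ by
$$y_r(x)=\sum_jA_{rj}2^{j-1}x_j .$$
Each coordinate $y_r$ is a bijection onto the $M$ odd integers in $(-M,M)$. If $Y$ is uniform on these integers and $t$ is one of them, summing two arithmetic progressions gives
$$\mathbb E|t-Y|=\frac{t^2+M^2-1}{2M}.$$
The uniform distribution on the points $y(x)$ therefore has potential
$$\frac{\|y(x)\|_2^2+q(M^2-1)}{4M}$$
at $y(x)$. By orthogonality, $\|y(x)\|_2^2=q\sum_j4^{j-1}$ for every $x$, so this potential is constant. By Lemma 2.1, the uniform distribution is the unique maximizer of $\mathcal E$. The points lie on a sphere, so each is a vertex of their convex hull.

**The MDP.** Let $p_0=u$, and take a small $\eta>0$. In state $j\le m$, action $\pm1$ has next-state distribution $u\pm\eta2^{j-1}b_j$. In every other state, both actions have next-state distribution $u$. The occupancy measure of the deterministic policy $x$ satisfies
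$$p^x=u+\gamma\eta\sum_{j\le m}p^x(j)\,2^{j-1}x_jb_j .$$
In particular, $p^x\to u$ as $\eta\to0$.

By (2), after scaling by $n/(\gamma\eta)$, the polytope $\mathcal C$ is affinely isometric to the convex hull of the points
$$y^\eta(x)=A\big(np^x(j)\,2^{j-1}x_j\big)_{j\le m}.$$
These points converge to $y(x)$. For small $\eta$, all of them are vertices and their first coordinates are distinct. The maximizer $\mu$ is then unique. By compactness it converges to the uniform distribution as $\eta\to0$, so it has full support for small $\eta$.

Finally, there are finitely many multisets of $M$ vertices. The one without repetitions is strictly best in the limit, and hence for small $\eta$. A solution containing a non-vertex skill would give two different optimal multisets by Lemma 3.1(a). This proves the last assertion. ∎

## D Proof for Theorem 3.3

The proof has three ingredients:

1. An action whose potential exceeds the threshold for entering the solution receives weight at least proportional to the excess.
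2. A pigeonhole argument limits the weight of actions that have few neighbors in their coordinates.
3. Such neighbors make the potential curved, so the noise is unlikely to leave only a small excess.

Translation and scaling do not affect solutions, so we work with the points $v_i$. Their first coordinates are almost surely distinct. Hence $\mathcal E$ has a unique maximizer $\mu$ on these points. Replacing a point by its decomposition into vertices cannot decrease $\mathcal E$, so $\mu$ is supported on vertices and agrees with Definition 3.1.

For a distribution $\nu$ on these points, $\nu_i$ denotes the weight of $v_i$, and $\nu[s,I]$ denotes the probability that coordinate $s$ lies in $I$. Since $W\le1$, identity (1) gives $\|\nu-\lambda\|^2\le2$ for all $\nu,\lambda$.

### D.1 Removing one action

Let $\mu^{-i}$ be the maximizer when action $i$ is removed. As a measure on the simplex, it is independent of $Q_i$. Define the *excess*
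$$X_i=\phi_{\mu^{-i}}(v_i)-\mathcal E(\mu^{-i}).$$

**Lemma D.1.** *If $X_i\le0$, then $\mu=\mu^{-i}$. In all cases,*
$$\mu_i\ge X_i/2,\qquad \|\mu-\mu^{-i}\|\le\sqrt2\,\mu_i .$$

*Proof.* The first statement follows from Lemma 2.1.

Put $\Delta=\mathcal E(\mu)-\mathcal E(\mu^{-i})$. Since $\mu$ is not a point mass, we can condition it on avoiding $v_i$; call the result $\lambda$. Then $\mu-\lambda=\mu_i(\delta_{v_i}-\lambda)$, and $\lambda$ is supported within $\operatorname{supp}\mu$. Expanding (1) around $\mu$ gives
$$\|\mu-\mu^{-i}\|^2\le\Delta\le\mathcal E(\mu)-\mathcal E(\lambda)=\|\mu-\lambda\|^2\le2\mu_i^2 .$$
If $X_i>0$, expand around $\mu^{-i}$ with $\nu=(1-t)\mu^{-i}+t\delta_{v_i}$. This gives $\Delta\ge2tX_i-2t^2$. Taking $t=X_i/2$ yields $X_i^2/2\le\Delta\le2\mu_i^2$. ∎

### D.2 A crowding inequality

Write $Q_{is}=G_{is}/\sum_tG_{it}$, where the $G_{is}$ are independent standard exponentials. Except with probability $Ce^{-cn}$, the denominator lies in $[0.99n,1.01n]$ and a constant fraction of the $G_{is}$ in row $i$ lie in $[3.2,3.8]$. Hence there is an absolute $\beta\in(0,1/4)$ such that the event
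$$\mathcal G=\{\text{every }i\text{ has at least }4\beta n\text{ coordinates }s\text{ with }3\le nQ_{is}\le4\}$$
fails with probability at most $CNe^{-cn}$.

Put
$$h=\sigma/n,\qquad a_{is}=(1-\sigma)w_{is},\qquad J_{is}=(a_{is}+h,\ a_{is}+6h].$$
Thus $v_{is}=a_{is}+h\,nQ_{is}$. Define the *crowding* $T_i(\lambda)$ as the $\lceil\beta n\rceil$-th largest of the $n$ numbers $\lambda[s,J_{is}]$. The windows $J_{is}$ do not depend on the noise.

**Lemma D.2.** *On $\mathcal G$, all distributions $\nu,\lambda^1,\dots,\lambda^N$ on the points $v_i$ satisfy*
$$\sum_{i:\,\nu_i>0}\frac{\nu_i}{T_i(\lambda^i)+\|\nu-\lambda^i\|/\sqrt\sigma}\le\frac C\sigma,$$
*and the denominators are positive.*

*Proof.* Fix $i$ with $\nu_i>0$. Put $\rho=\|\nu-\lambda^i\|$ and $f_s=F_s^\nu-F_s^{\lambda^i}$. From the coordinates with $3\le nQ_{is}\le4$, discard those that satisfy any of
$$v_{is}>\frac1{\beta n},\qquad \lambda^i[s,J_{is}]>T_i(\lambda^i),\qquad \int f_s^2>\frac{\rho^2}{\beta n}.$$
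Each condition holds for fewer than $\beta n$ coordinates. A set $\mathcal S_i$ of at least $\beta n$ coordinates remains.

Partition $(0,\infty)$ into cells $(jh,(j+1)h]$. For $s\in\mathcal S_i$, let $I_{is}=(x,x+h]$ be the cell containing $v_{is}$. For $0\le y\le h$,
$$I_{is}\subseteq(x-y,\ x+h+y]\subseteq J_{is}.$$
Consequently,
$$\nu[s,I_{is}]\le\lambda^i[s,J_{is}]+|f_s(x-y)|+|f_s(x+h+y)| .$$
Averaging over $y$ and applying Cauchy–Schwarz gives
$$0<\nu_i\le\nu[s,I_{is}]\le T_i(\lambda^i)+\sqrt{2/h}\,\|f_s\|_2\le T_i(\lambda^i)+\rho\sqrt{\frac2{\beta\sigma}}. \tag{3}$$

Now fix $s$. The ratios $\nu_i/\nu[s,I_{is}]$ of the actions in any one cell sum to at most one. At most $\lceil1/(\beta\sigma)\rceil$ cells meet $(0,1/(\beta n)]$. Therefore
$$\sum_{i:\,\nu_i>0}\ \sum_{s\in\mathcal S_i}\frac{\nu_i}{\nu[s,I_{is}]}\le n\Big\lceil\frac1{\beta\sigma}\Big\rceil .$$
Combining this with (3) and $|\mathcal S_i|\ge\beta n$ proves the lemma. ∎

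### D.3 Crowding spreads the potential

Put $L=\log N$, so that $1\le L\le c_0n$.

**Lemma D.3.** *There is an absolute $c_1\in(0,1)$ for which $\varepsilon=c_1\sigma/\sqrt{nL}$ has the following property. For every fixed finitely supported distribution $\lambda$ on the simplex and every $x\in\mathbb R$,*
$$\Pr\big(\phi_\lambda(v_i)>x\big)\le C\Pr\big(\phi_\lambda(v_i)>x+2\varepsilon T_i(\lambda)\big)+Ce^{-L}.$$

*Proof.* Write $T=T_i(\lambda)$. We may assume $T>0$. We have $\phi_\lambda(v)=\sum_s\psi_s(v_s)$, where $\psi_s$ is convex with right derivative $F_s^\lambda-\frac12$.

**Independent coordinates.** Choose $\lceil\beta n\rceil$ coordinates $s_j$ with $\lambda[s_j,J_{is_j}]\ge T$. Give each a partner $s_j'$, with all pairs disjoint. Condition on the unpaired entries of $Q_i$ and on the sums
$$R_j=n(Q_{is_j}+Q_{is_j'}).$$
The variables $y_j=nQ_{is_j}$ are then independent and uniform on $[0,R_j]$. By the exponential representation, at least $cn$ pairs have $7\le R_j\le9$, except with probability $Ce^{-cn}$. Reveal $y_j$ for all other pairs.

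A remaining pair contributes the convex function
$$g_j(y)=\psi_{s_j}(a_{is_j}+hy)+\psi_{s_j'}\big(a_{is_j'}+h(R_j-y)\big).$$
Its right derivative increases by at least $hT$ between $1$ and $6$. So its slope is either at most $-hT/2$ throughout $(0,1)$, or at least $hT/2$ throughout $(6,7)$. Select one such interval. It contains $y_j$ with probability at least $1/9$.

**Reduction to fair bits.** If $y_j$ is outside the selected interval, reveal it. Otherwise, reveal only $y_j$ modulo $1/2$. In the second case, two equally likely values remain, and their contributions differ by at least $hT/4$.

Except with total probability $Ce^{-cn}$, this leaves $m\ge c_2n$ independent fair bits, for an absolute $c_2>0$. We take $c_0$ small enough that $L\le m/64$ and the exceptional probability is at most $Ce^{-L}$.

Generate the set of bits that take their higher value as the first $Y$ elements of a uniformly random ordering, where $Y\sim\mathrm{Bin}(m,1/2)$ is independent of the ordering. Given the ordering, the potential is a function $\Phi(Y)$ with
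$$\Phi(b+1)-\Phi(b)\ge hT/4.$$

**Shifting the binomial.** Let $\ell=\lfloor\sqrt{m/L}\rfloor$ and $\theta=4\sqrt{L/m}\le1/2$. Suppose that $0\le b\le m/2+\sqrt{mL}$ and $b\le j<b+\ell$. Then $j+1\le m/2+2\sqrt{mL}$, so
$$\frac{\Pr(Y=j+1)}{\Pr(Y=j)}=\frac{m-j}{j+1}\ge\frac{1-\theta}{1+\theta}\ge e^{-4\theta}.$$
Thus $\Pr(Y=b+\ell)\ge e^{-16}\Pr(Y=b)$. Hoeffding's inequality gives $\Pr(Y>m/2+\sqrt{mL})\le e^{-2L}$. Summing over $b$,
$$\Pr\big(\Phi(Y)>x\big)\le e^{16}\Pr\big(\Phi(Y)>x+\ell hT/4\big)+e^{-2L}.$$
For small $c_1$ we have $\ell h/4\ge2\varepsilon$. Averaging over the conditioning completes the proof. ∎

### D.4 The bound on $K$

Write $T_i=T_i(\mu^{-i})$, and define
$$\mathcal N=\{i:X_i>-\varepsilon T_i\},\qquad \mathcal H=\{i:X_i>\varepsilon T_i\}.$$
By Lemma D.1, every action with $\mu_i>0$ belongs to $\mathcal N$.

For $i\in\mathcal H$, the same lemma gives $\mu_i>\varepsilon T_i/2$. Since $\varepsilon\le\sqrt\sigma$, it also gives
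$$T_i+\|\mu-\mu^{-i}\|/\sqrt\sigma\le4\mu_i/\varepsilon .$$
Apply Lemma D.2 with $\nu=\mu$ and $\lambda^i=\mu^{-i}$. Each member of $\mathcal H$ contributes at least $\varepsilon/4$ to the sum. Hence $|\mathcal H|\le C/(\sigma\varepsilon)$ on $\mathcal G$.

For small $c_0$ we have $N\Pr(\mathcal G^c)\le C$, so $\mathbb E|\mathcal H|\le C/(\sigma\varepsilon)$. Now condition on all actions except $i$, and apply Lemma D.3 with $\lambda=\mu^{-i}$ and $x=\mathcal E(\mu^{-i})-\varepsilon T_i$. Summing over $i$ gives
$$\mathbb EK\le\mathbb E|\mathcal N|\le C\,\mathbb E|\mathcal H|+CNe^{-L}\le\frac C{\sigma\varepsilon}\le\frac{C\sqrt{n\log N}}{\sigma^2}. \tag{4}$$

### D.5 The bound on $D$

Work on $\mathcal G$ and fix any budget $k$. By Lemma 3.1(a), it suffices to consider a $k$-solution consisting of vertices. Let $\nu$ be its empirical distribution.

We build a competitor. Take $\lfloor k\mu_i\rfloor$ copies of each $v_i$. Fewer than $K$ skills remain to be chosen. Draw them independently, with probabilities proportional to the fractional parts of the $k\mu_i$.

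The resulting empirical distribution $\tilde\nu$ has mean $\mu$ and is supported within $\operatorname{supp}\mu$. Since $\|\cdot\|$ comes from an inner product, independence gives $\mathbb E\|\tilde\nu-\mu\|^2\le2K/k^2$. By (1) and the optimality of $\nu$,
$$2\sum_i\nu_i\big(\mathcal E(\mu)-\phi_\mu(v_i)\big)+\|\nu-\mu\|^2=\mathcal E(\mu)-\mathcal E(\nu)\le\frac{2K}{k^2}. \tag{5}$$
Every term on the left is nonnegative.

Let $\mathcal B=\{i\notin\mathcal N:\nu_i>0\}$. For $i\in\mathcal B$, Lemma D.1 gives $\mu^{-i}=\mu$, and so $\mathcal E(\mu)-\phi_\mu(v_i)=-X_i\ge\varepsilon T_i$. Also $\nu_i\ge1/k$. Thus (5) gives
$$k\sum_{i\in\mathcal B}T_i\le K/\varepsilon,\qquad k\|\nu-\mu\|\le\sqrt{2K}.$$
Lemma D.2, with every $\lambda^i=\mu$, now gives
$$\sum_{i\in\mathcal B}\frac1{kT_i+\sqrt{2K/\sigma}}\le\frac C\sigma .$$
By Cauchy–Schwarz,
$$|\mathcal B|^2\le\frac C\sigma\Big(\frac K\varepsilon+|\mathcal B|\sqrt{2K/\sigma}\Big).$$
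It follows that
$$|\mathcal B|\le C\Big(\sqrt{\frac K{\sigma\varepsilon}}+\sqrt{\frac K{\sigma^3}}\Big)\le C\Big(K+\frac1{\sigma\varepsilon}+\frac1{\sigma^3}\Big).$$
The right side does not depend on $k$ or on the solution. Hence, on $\mathcal G$,
$$D\le C\big(|\mathcal N|+(\sigma\varepsilon)^{-1}+\sigma^{-3}\big).$$
Off $\mathcal G$ we have $D\le N$. Taking expectations and using (4) proves Theorem 3.3. ∎

## E Proofs for goal-reaching MDPs

### E.1 Proof for Theorem 3.4

We may take $c_0$ small, so the hypotheses force $n$ to be large. Give each action an independent uniform goal $g(i)\in\mathcal S$, and set $w_i=e_{g(i)}$. For the model with $M$ actions, let $K_M$ be the support size and let $E_M=\mathbb E\max\mathcal E$. Expectations include the goals, and distances are measured between the $v_i$.

**Doubling the number of actions increases the optimum.** Split $2M$ actions into two halves. Their maximizers $\mu,\mu'$ are independent and identically distributed. By (1),
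$$\mathcal E\Big(\frac{\mu+\mu'}2\Big)=\frac{\mathcal E(\mu)+\mathcal E(\mu')}2+\frac14\|\mu-\mu'\|^2 .$$

Let $\alpha_s$ and $\alpha_s'$ be the weights that $\mu$ and $\mu'$ give to actions with goal $s$. Coordinate $s$ is at least $2/3$ for such actions and at most $1/3$ for all others. So $F_s^\mu=1-\alpha_s$ on $(1/3,2/3)$, and
$$\|\mu-\mu'\|^2\ge\frac13\sum_s(\alpha_s-\alpha_s')^2 .$$
By symmetry, $\mathbb E\alpha_s=1/n$. Also $\sum_s\alpha_s^2\ge1/K_M$. Independence and Jensen's inequality therefore give
$$E_{2M}-E_M\ge\frac16\Big(\frac1{\mathbb EK_M}-\frac1n\Big). \tag{6}$$

**The total increase is small.** Let $\bar d\ge1/3$ be the expected distance between two actions with different goals. Actions with the same goal are at distance at most $1/3$.

Condition on the goals. Replacing $Q_i$ by $G_i/n$ moves it by $|\frac1n\sum_sG_{is}-1|$ in $\ell_1$. After this replacement, the distance between actions $i$ and $j$ is a sum of $n$ independent terms. The $s$-th term is within $(G_{is}+G_{js})/n$ of a constant. Apply Bernstein's inequality to these sums and to the row sums of $G$, and take a union bound. Since $\log N\le n$, we obtain
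$$E_M\le\mathbb E\max_{i,j}W(v_i,v_j)\le\bar d+C\sqrt{\frac{\log N}n}\qquad\text{for }M\le N.$$

For $M_0=\lceil\sqrt N\rceil$, uniform weights give
$$E_{M_0}\ge(1-1/M_0)(1-1/n)\,\bar d\ge\bar d-2/\sqrt n .$$

There are at least $c\log N$ doublings between $M_0$ and $N$. Summing (6) over them shows that some $M\le N$ satisfies
$$\frac1{\mathbb EK_M}\le\frac1n+\frac C{\sqrt{n\log N}}\le\frac{C+1}{\sqrt{n\log N}} .$$
Some fixed assignment of goals does at least as well as the average. ∎

### E.2 Proof for Theorem 3.5

Let $V=(1-\sigma)I+\sigma Q$ be the matrix with rows $v_i$. Since $Q$ is stochastic, a Neumann series shows that $V$ is invertible and that the absolute row sums of $V^{-1}$ are at most $1/(1-2\sigma)\le3$. Thus $\mathcal C$ is a simplex with vertices $p_i=(1-\gamma)u+\gamma v_i$.

**Part (a).** All estimates below are uniform over the indices. With probability tending to one, every $G_{is}$ is at most $3\log n$, and all row and column averages of $G$ are $1+O(n^{-1/3})$. The column sums of $Q$ are then $1+o(1)$. A second Neumann series bounds the absolute column sums of $V^{-1}$ by $4$.

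We next compare the entropies $H(p_i)$. Replacing $Q_{is}$ by $G_{is}/n$ multiplies each $p_i(s)$ by $1+O(n^{-1/3})$. This changes $-\sum_sp_i(s)\log p_i(s)$ by $O(n^{-1/3}\log n)$.

After the replacement, the term with $s=i$ is a constant plus $o(1)$. Once the $G_{is}$ are truncated at $3\log n$, the other terms are independent, identically distributed and $O(\log^2n/n)$. By Hoeffding's inequality and a union bound, with probability tending to one,
$$H(p_i)=\bar H+\xi_i,\qquad\|\xi\|_\infty=o(1),$$
for a common value $\bar H$.

Let $\bar p$ be the distribution proportional to the entrywise exponential $\exp(-V^{-1}\xi/\gamma)$. Then $\bar p(s)=(1+o(1))/n$. Moreover,
$$D_{\rm KL}(p_i\|\bar p)=-\bar H-\xi_i-(1-\gamma)\langle u,\log\bar p\rangle-\gamma(V\log\bar p)_i$$
does not depend on $i$.

Define the row vector $\alpha$ by
$$\alpha V=\frac{\bar p-(1-\gamma)u}{\gamma}.$$
Its entries sum to one. Every entry of $(\alpha-u)V$ is $o(1/n)$, so the column-sum bound gives $\alpha_i=(1+o(1))/n>0$. Thus $\alpha$ is a distribution on the vertices with average $\bar p$, and all vertices have equal divergence from $\bar p$. By Section 2.1, it solves MISL. It is the only solution because $\bar p$ is unique and $V$ is invertible.

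**Part (b).** For $j\ne i$ we have $v_{ii}-v_{ji}\ge1-2\sigma\ge1/3$. A skill $\sum_j\alpha_jp_j$ therefore has regret at least $\gamma(1-\alpha_i)/3$ for goal $i$. To serve that goal, it must have $\alpha_i>1/2$.

In any $k$-solution, replace each skill by a vertex with the largest coefficient in it. By Lemma 3.1(a), the result is a $k$-solution, and it contains $p_i$ for every goal $i$ that was served. Hence at most $D$ goals are served, and Theorem 3.3 completes the proof. ∎
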